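\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\usepackage{amsmath, amssymb}

\hideLIPIcs

\title{Two Variables per Inequality Are Enough: A Dichotomy for Approximating Chv\'atal--Gomory Closures Under Ring-LWE}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Approximating CG Closures}

\authorrunning{Claude}
\Copyright{Claude}

\ccsdesc[100]{Theory of computation~Integer programming}
\keywords{Chv\'atal--Gomory closure, PTAS, dichotomy, min-closed systems, sum of squares, Ring-LWE}

\newcommand{\sos}{\textnormal{SoS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\begin{document}
\nolinenumbers

\maketitle

\begin{abstract}
For $0/1$ packing problems, the bound given by any fixed number of rounds of Chv\'atal--Gomory (CG) cuts can be matched within a factor $1+\varepsilon$ in polynomial time. Huber and Mastrolilli gave such a scheme (PTAS) for a restricted first closure of $k$-slack bounded min-closed systems, and asked which mixed-sign classes admit one. We classify all classes built from a given set of linear inequalities and from variable fixings, for nonnegative maximization objectives. We assume that Ring-LWE in degree $N$ cannot be solved in time $2^{O(N^\gamma)}$ for some $\gamma>2/3$. Then a PTAS exists at every fixed rank exactly when all the inequalities are max-closed, or all are packing constraints up to forced variables. In every other case, the fourth closure has no polynomial-time $2^{(\log n)^{\delta}}$-approximation, for some $\delta>0$. Under the same assumption, this factor is out of reach already for the third closure of systems of inequalities $x+y\le 1$ and $x\le y$, and for the second closure of $1$-slack bounded systems. Unconditionally, we show that the sum-of-squares relaxation of level $n^{\Omega(1)}$ can be a factor $n^{\Omega(1)}$ weaker than the first closure of a Horn system with zero-capacity implications.
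\end{abstract}

\section{Introduction}\label{sec:introduction}

Chv\'atal--Gomory (CG) cuts strengthen a linear relaxation by one simple rule: an integer linear form that stays below an integer on the relaxation can be required to stay at least one unit below it. A few rounds of this rule produce many of the classical inequalities of polyhedral combinatorics~\cite{CCZ14}.

\begin{definition}[Chv\'atal--Gomory Closure]\label{def:closure}
The \emph{first closure} of a rational polytope $K\subseteq\mathbb{R}^n$ is
\[
K^{(1)}:=\Bigl\{x\in K:\ g^\top x\le \bigl\lfloor \max_{y\in K} g^\top y\bigr\rfloor \text{ for all } g\in\Z^n\Bigr\}.
\]
We set $K^{(0)}:=K$ and $K^{(t+1)}:=(K^{(t)})^{(1)}$. An \emph{instance} $I$ consists of an integer system $Ax\le b$ in $n$ variables and a rational objective $c\ge 0$. Its relaxation is $P(I):=\{x\in[0,1]^n:Ax\le b\}$. We write $\OPT(I)$ and $\OPT^{(t)}(I)$ for the maximum of $c^\top x$ over $P(I)\cap\{0,1\}^n$ and over $P(I)^{(t)}$, respectively, with $\max\emptyset=-\infty$.
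\end{definition}

Exact optimization over the first closure is NP-hard~\cite{Eis99}. In applications, however, the closure only serves to bound $\OPT(I)$, and any valid bound of the same quality would do. Following~\cite{HM26}, an algorithm is an \emph{$\alpha$-approximation for the $t$-th closure} if its output satisfies
\[
\OPT(I)\;\le\;\mathrm{ALG}(I)\;\le\;\alpha\cdot\OPT^{(t)}(I).
\]
A \emph{PTAS} is a polynomial-time $(1+\varepsilon)$-approximation for each fixed $\varepsilon>0$. For fixed $t$, upper bounds on $\OPT^{(t)}(I)$ have short certificates (see~\cite{BP09}). One therefore does not expect this task to be NP-hard, and lower bounds call for other assumptions.

For monotone systems the task is tractable. Bienstock and Zuckerberg~\cite{BZ06} solved its minimization version for set covering at every fixed rank, and their construction was simplified in~\cite{Mas20,FHW21}. Mastrolilli~\cite{Mas20} treated packing by means of the sum-of-squares ($\sos$) hierarchy. Eisenbrand, Fiorini, Rohwedder and Wei~\cite{EFRW26} then replaced his semidefinite program by an explicit linear one.

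Huber and Mastrolilli~\cite{HM26} moved to mixed signs. They consider rows $a^\top x-qy\le b$ with $a,q\ge0$, which are min-closed, and call them \emph{$k$-slack bounded} if $q\le kb$. For constant $k$, they give a PTAS for the part of the first closure whose multipliers on these rows lie in $\{0\}\cup[1/f,1]$, where $f$ is a constant. They leave open which mixed-sign classes admit such guarantees, whether complexity lower bounds obstruct larger min-closed classes, and whether $\sos$ can handle zero-capacity implications $x\le y$.

On the negative side, Del Pia~\cite{DP26} recently showed that $0/1$ programming over polytopes of Chv\'atal rank one is as hard as lattice problems. That result concerns unrestricted systems. For the classes above, feasibility is trivial, and the factor $1+\varepsilon$ absorbs the rounding of every cut with a large right-hand side. A lower bound must therefore create a constant gap out of cuts with small right-hand sides, and it must do so in a bounded number of rounds. We construct such gaps in this paper.

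\section{Problem Setting and Overview of Results}\label{sec:setting}

\subsection{Languages of Inequalities}

\begin{definition}[Language]\label{def:language}
A \emph{language} $\mathcal L$ is a finite or infinite set of linear inequalities with integer data, called \emph{rows}. An \emph{$\mathcal L$-instance} consists of rows of $\mathcal L$, each applied to a tuple of distinct variables, and of \emph{fixings} $x_i\le0$ or $x_i\ge1$.
\end{definition}

\begin{definition}[Max-Closed and Essentially Packing Rows]\label{def:rows}
Let $R$ be the set of Boolean solutions of a row. The row is \emph{max-closed} if $R$ is closed under coordinate-wise maximum. It is \emph{essentially packing} if $R$ becomes down-closed once the coordinates that are constant on $R$ are deleted.
\end{definition}

For example, the \emph{conflict} $x+y\le1$ is essentially packing but not max-closed. The \emph{implication} $x\le y$ is max-closed but not essentially packing. Both are min-closed.

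\begin{question}[Classification]\label{q:main}
For which languages $\mathcal L$ is there a PTAS for the $t$-th closure of $\mathcal L$-instances, for every fixed $t$?
\end{question}

\subsection{The Hardness Assumption}

We use the Ring-LWE problem of Lyubashevsky, Peikert and Regev~\cite{LPR13}. For a power of two $N$, let $R_Q:=\Z_Q[X]/(X^N+1)$. We identify ring elements with their coefficient vectors. All logarithms are binary.

\begin{assumption}[Subexponential Ring-LWE]\label{ass:rlwe}
There is a constant $\gamma\in(2/3,1)$ for which the following holds. For the powers of two $N$, there are efficiently computable positive integers $Q\le N^{O(1)}$ and $\beta$, and distributions $\chi$ on $\{-\beta,\dots,\beta\}^N$, such that
\[
Q\text{ is prime},\qquad Q\equiv 1 \pmod{2N},\qquad Q\ge 100\,mN\beta,\quad\text{where } m:=\lceil\log Q\rceil+1 .
\]
Moreover, no randomized algorithm running in time $2^{O(N^\gamma)}$ distinguishes the following two inputs with advantage $1/2$ for all large $N$:
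\begin{enumerate}
\item $m$ pairs $(\mathbf a_i,\mathbf b_i)$ with $\mathbf b_i=\mathbf a_i\mathbf s+\mathbf e_i$, where $\mathbf s,\mathbf a_i\in R_Q$ are uniform and $\mathbf e_i\sim\chi$, all independent;
\item $m$ independent uniform pairs $(\mathbf a_i,\mathbf b_i)\in R_Q^2$.
\end{enumerate}
\end{assumption}

The usual choice of $\chi$ is a truncated Gaussian of polynomial width. To our knowledge, the fastest known attacks on that choice take time $2^{\Omega(N)}$.

\subsection{Our Results}

Our main result answers \Cref{q:main} under this assumption. The lower bounds below also apply to bounded-error randomized algorithms.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\mathcal L$ be a language.
\begin{enumerate}
\item If all rows of $\mathcal L$ are max-closed, or all are essentially packing, then for every fixed $t$ there is a PTAS for the $t$-th closure of $\mathcal L$-instances.
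\item Otherwise, under \Cref{ass:rlwe}, for every $t\ge4$ and $0<\delta<1-\frac{2}{3\gamma}$ there is no polynomial-time $2^{(\log n)^\delta}$-approximation for the $t$-th closure of $\mathcal L$-instances.
\end{enumerate}
\end{theorem}

The first item is easy given earlier work: max-closed instances are solved exactly by propagation, and the other case reduces to~\cite{EFRW26}. The content of the theorem is that no other language admits a PTAS at all ranks. This rests on the next result, whose instances use no fixings and have the zero vector as a feasible solution.

\begin{theorem}[Hardness for Two Minimal Classes]\label{thm:hard}
Under \Cref{ass:rlwe}, for every $0<\delta<1-\frac{2}{3\gamma}$ there is no polynomial-time $2^{(\log n)^\delta}$-approximation for either of the following:
\begin{enumerate}
\item the third closure of systems of conflicts $x+y\le1$ and implications $x\le y$;
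\item the second closure of $1$-slack bounded systems, even if every coefficient lies in $\{-1,0,1,2\}$ and every right-hand side is $1$.
\end{enumerate}
\end{theorem}

Conflicts alone describe the stable set problem, which has a PTAS at every fixed rank~\cite{Mas20}. Implications alone describe an integral polytope. When both are present, one can still optimize exactly over the first closure in polynomial time~\cite{GS86}. The second item shows that the guarantee of~\cite{HM26} does not extend to the full second closure, even for $k=1$.

For the $\sos$ hierarchy we need no assumption. Let $\OPT_D(I)$ be the value of the level-$D$ relaxation of $I$ (see \Cref{app:sos}).

\begin{theorem}[Unconditional $\sos$ Lower Bounds]\label{thm:sos}
The following statements hold.
\begin{enumerate}
\item For some constant $\delta_0>0$, there are infinitely many instances with only implications $x\le y$ and negative Horn clauses $\sum_{i\in S}x_i\le|S|-1$ such that $\OPT_D(I)\ge n^{\delta_0}\,\OPT^{(1)}(I)>0$ at some level $D\ge n^{\delta_0}$.
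\item Take any class and rank $t$ from \Cref{thm:dichotomy}(2) or \Cref{thm:hard}, and any constant $\alpha$. Then infinitely many instances of the class satisfy $\OPT_D(I)>\alpha\,\OPT^{(t)}(I)$ at some level $D=\Omega(\log n)$.
\end{enumerate}
\end{theorem}

The first item answers the $\sos$ part of the zero-capacity question of~\cite{HM26} in the negative, for the standard hierarchy applied to the given formulation.

All three theorems use one mechanism. Suppose that a small hidden set of \emph{queries} cannot all be answered. This alone costs a solution only a negligible fraction of the queries. We make the objective depend on long sequences of queries, so that the cost is paid again at every position of the sequence. A cut with right-hand side zero certifies each payment, and these cuts add up to a telescoping sum. Using all sequences would make the instance too large, so we select them by a Nisan--Wigderson design~\cite{NW94}, as in the derandomized direct product of Impagliazzo and Wigderson~\cite{IW97}. The point is that the hybrid argument for such a design can be carried out by a single round of CG cuts.

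\subsection{Paper Organization}

\Cref{sec:amplification} develops the gap amplification. \Cref{sec:hard,sec:dichotomy,sec:sos} prove \Cref{thm:hard,thm:dichotomy,thm:sos}, in this order, and \Cref{sec:discussion} lists what remains open. The appendix contains the definition of the $\sos$ relaxation and two elementary proofs.

We use three standard facts about a rational polytope $K$ (see~\cite[Chapter~23]{Sch86}).
\begin{itemize}
\item The closure $K^{(1)}$ is a rational polytope.
\item If $F$ is a face of $K$, then $F^{(1)}=K^{(1)}\cap F$.
\item If a coordinate projection maps $K$ into a rational polytope $K_0$, then it maps $K^{(1)}$ into $K_0^{(1)}$. This is immediate from \Cref{def:closure}.
\end{itemize}

\section{Transfer Cuts and Gap Amplification}\label{sec:amplification}

Let $V$ be a finite set of queries. Let $\mathcal U$ be a family of subsets of $V$ that contains $\emptyset$ and all singletons. In the next definition, $\mu_U$ should be read as the extent to which a fractional point answers all the queries in $U$.

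\begin{definition}[Mass Function and Obstruction]\label{def:mass}
A \emph{mass function} on a rational polytope $K$ assigns to every $U\in\mathcal U$ a linear form $\mu_U$ with integer coefficients, such that
\[
0\le\mu_{U'}\le\mu_U\le1 \quad\text{on $K$ whenever } U\subseteq U'.
\]
A set $T\subseteq V$ is an \emph{obstruction} for $K$ if no point of $K$ has $\mu_{\{v\}}=1$ for all $v\in T$.
\end{definition}

\begin{lemma}[Transfer Cut]\label{lem:transfer}
Let $T$ be an obstruction for $K$, and let $Z\in\mathcal U$. For each $v\in T$, let $U_v,U'_v\in\mathcal U$ satisfy $U_v\subseteq Z$ and $U_v\cup\{v\}\subseteq U'_v$. Then every point of $K^{(1)}$ satisfies
\[
\mu_Z\;\le\;\sum_{v\in T}\bigl(\mu_{U_v}-\mu_{U'_v}\bigr).
\]
\end{lemma}

\begin{proof}
Let $g$ be the left-hand side minus the right-hand side. On $K$ every summand is nonnegative, so $g\le1$. At a point with $g=1$, we have $\mu_Z=1$ and all summands vanish. Then, for every $v\in T$,
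\[
1=\mu_Z\le\mu_{U_v}=\mu_{U'_v}\le\mu_{\{v\}},
\]
which is impossible because $T$ is an obstruction. Since $K$ is compact, the maximum of $g$ on $K$ is less than $1$. As $g$ has integer coefficients, $g\le0$ holds on $K^{(1)}$.
\end{proof}

The coefficient of $\mu_Z$ is $1$, however large $T$ is. The cut therefore retains its strength when $\mu_Z$ is far from $1$, which allows us to add up many such cuts.

\begin{definition}[Design]\label{def:design}
A \emph{$(\nu,C,L,\kappa)$-design over $V$} consists of maps $\psi_1,\dots,\psi_L:\{0,1\}^\nu\to V$ and of strings $\omega_1,\dots,\omega_L\in[C]^\nu$, any two of which agree in at most $\kappa$ positions.

A \emph{seed} is a table $\sigma\in\{0,1\}^{[\nu]\times[C]}$. Let $\sigma[i]\in\{0,1\}^\nu$ list its entries in the cells $(j,\omega_i(j))$, $j\in[\nu]$. Write $\sigma'\sim_i\sigma$ if the two seeds agree outside these cells. Put $U_0(\sigma):=\emptyset$. The \emph{basic sets} are
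\[
U_i(\sigma):=\{\psi_1(\sigma[1]),\dots,\psi_i(\sigma[i])\}
\quad\text{and}\quad
Z_i(\sigma):=\bigcup_{\sigma'\sim_i\sigma}U_{i-1}(\sigma'),\qquad i\in[L].
\]
For $r\ge1$, the family $\mathcal U_r$ consists of $\emptyset$, the singletons, and all unions of at most $r$ basic sets.

A collection of subsets of $V$ has \emph{congestion at most $q$} if, for each $i\in[L]$, some random member $T$ of the collection satisfies
\[
\Pr[v\in T]\le q\,2^{-\nu}\,|\psi_i^{-1}(v)|\qquad\text{for all }v\in V.
\]
\end{definition}

Let $i'<i$. As $\sigma'$ ranges over the seeds with $\sigma'\sim_i\sigma$, at most $\kappa$ bits of $\sigma'[i']$ vary. Hence each map $\psi_{i'}$ contributes at most $2^\kappa$ queries to a basic set, and every set in $\mathcal U_r$ has size at most $2^\kappa rL$.

\begin{lemma}[Gap Amplification]\label{lem:amplification}
Fix a design and a mass function on $K$ for the family $\mathcal U_r$. Let $Z^1,\dots,Z^r$ be independent copies of $Z_i(\sigma)$, with $i$ and $\sigma$ uniform, and define the linear form
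\[
\Phi:=\Ex\bigl[\mu_{Z^1\cup\dots\cup Z^r}\bigr].
\]
If the obstructions for $K$ have congestion at most $q$, then $\Phi\le(q/L)^r$ on $K^{(1)}$.
\end{lemma}

\begin{proof}
Fix a point of $K^{(1)}$. Since $\mu_\emptyset\le1$, it suffices to show that
\begin{equation}\label{eq:step}
\Ex_{i,\sigma}\bigl[\mu_{W\cup Z_i(\sigma)}\bigr]\le\frac qL\,\mu_W
\end{equation}
whenever $W$ is a union of at most $r-1$ basic sets. Put
\[
\Delta_i(\sigma):=\mu_{W\cup U_{i-1}(\sigma)}-\mu_{W\cup U_i(\sigma)}\ge0 .
\]

Fix $i$ and $\sigma$. For $u\in\{0,1\}^\nu$, let $\sigma^u$ be the seed with $\sigma^u\sim_i\sigma$ and $\sigma^u[i]=u$. Draw an obstruction $T$ from the distribution associated with $i$. For each $v\in T$, draw $u(v)$ uniformly from $\psi_i^{-1}(v)$, which is nonempty by the congestion bound. We have $U_{i-1}(\sigma^{u(v)})\subseteq Z_i(\sigma)$ and $v\in U_i(\sigma^{u(v)})$. So \Cref{lem:transfer} gives
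\[
\mu_{W\cup Z_i(\sigma)}\le\sum_{v\in T}\Delta_i\bigl(\sigma^{u(v)}\bigr).
\]
Each string $u$ occurs in this sum with probability at most $q2^{-\nu}$. Taking expectations, we get $\mu_{W\cup Z_i(\sigma)}\le q\,\Ex_u[\Delta_i(\sigma^u)]$, with $u$ uniform.

If $\sigma$ and $u$ are uniform and independent, then $\sigma^u$ is uniform. Averaging over $\sigma$ and summing over $i$ therefore yields
\[
\sum_{i=1}^L\Ex_\sigma\bigl[\mu_{W\cup Z_i(\sigma)}\bigr]
\le q\,\Ex_\sigma\Bigl[\sum_{i=1}^L\Delta_i(\sigma)\Bigr]
= q\,\Ex_\sigma\bigl[\mu_W-\mu_{W\cup U_L(\sigma)}\bigr]\le q\,\mu_W .
\]
This is \eqref{eq:step}.
\end{proof}

\begin{remark}[The Line Design]\label{rem:lines}
For a prime $p\ge\nu$, the $p^2$ affine functions on $\Z_p$, evaluated at $1,\dots,\nu$, pairwise agree in at most one position. Together with any maps $\psi_i$, they form a $(\nu,p,p^2,1)$-design. Given $q$, Bertrand's postulate lets us choose $p=O(\nu+\sqrt q)$ with $L=p^2\ge2q$.
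\end{remark}

\section{Proof of \texorpdfstring{\Cref{thm:hard}}{the Hardness Theorem}}\label{sec:hard}

The proof has three steps.
\begin{enumerate}
\item From Queries to Inequalities: in \Cref{sec:queries}, we encode a system of pairwise constraints between queries in each of the two classes. Sets of queries that are contradictory modulo $Q$ become obstructions.
\item From Ring-LWE to Queries: in \Cref{sec:rlwe}, we build a query system that is satisfiable for Ring-LWE samples and contains many small contradictory sets for uniform samples.
\item Choice of Parameters: in \Cref{sec:parameters}, we check that the instances have subexponential size.
\end{enumerate}

\subsection{From Queries to Inequalities}\label{sec:queries}

A \emph{query system} consists of a modulus $Q$, a finite set $V$, a finite nonempty set $\Sigma_v$ of answers for each $v\in V$, and a list of \emph{links}. A link is a tuple $(v,\phi,v',\phi')$ with $v\ne v'$, $\phi:\Sigma_v\to\Z_Q$ and $\phi':\Sigma_{v'}\to\Z_Q$. A choice of answers $y_v$ for the queries of a set $S\subseteq V$ is \emph{consistent} if $\phi(y_v)=\phi'(y_{v'})$ for every link with $v,v'\in S$.

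Let $\Pi$ be the polytope of nonnegative vectors $(x_{v,y})_{v\in V,\,y\in\Sigma_v}$ that satisfy
\begin{align}
\sum_{y\in\Sigma_v}x_{v,y}&\le1 &&\text{for every query }v,\label{eq:one}\\
\sum_{y:\,\phi(y)=\rho}x_{v,y}+\sum_{y':\,\phi'(y')\ne\rho}x_{v',y'}&\le1 &&\text{for every link and every }\rho\in\Z_Q.\label{eq:link}
\end{align}
For $T\subseteq V$, let $\Pi_T$ be the face on which \eqref{eq:one} is tight for all $v\in T$.

\begin{definition}[Test]\label{def:test}
A set $T\subseteq V$ is a \emph{test} if some affine form $g$ with integer coefficients satisfies $-1<g<0$ on $\Pi_T$.
\end{definition}

We recognize tests by computing modulo $Q$. For integer affine forms $G$ and $G'$, write $G\equiv G'$ if $G-G'$ agrees on $\Pi_T$ with $Q$ times an integer affine form. For $f:\Sigma_v\to\Z$, put $\langle f\rangle_v:=\sum_y f(y)\,x_{v,y}$. Up to $\equiv$, this form depends only on $f\bmod Q$, so we also use the notation for $\Z_Q$-valued $f$.

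\begin{lemma}[Recognizing Tests]\label{lem:tests}
Let $T\subseteq V$. Then $\langle1\rangle_v\equiv1$ for every $v\in T$, and $\langle\phi\rangle_v\equiv\langle\phi'\rangle_{v'}$ for every link with $v,v'\in T$. If $G\equiv\theta$ for an integer $\theta$, and $\theta-Q<G<\theta$ on $\Pi_T$, then $T$ is a test.
\end{lemma}

\begin{proof}
On $\Pi_T$, the vectors $(x_{v,y})_y$ with $v\in T$ are probability distributions, which gives the first claim. For a link inside $T$, row \eqref{eq:link} says that $\Pr[\phi=\rho]\le\Pr[\phi'=\rho]$. This holds for all $\rho$, so $\phi$ and $\phi'$ have the same distribution, which gives the second claim. For the last one, take the integer affine form $g$ with $G-\theta=Qg$ on $\Pi_T$.
\end{proof}

Now fix a design over $V$ and an integer $r\ge1$. Introduce a variable $x_{U,\alpha}$ for each $U\in\mathcal U_r$ and each $\alpha\in\prod_{v\in U}\Sigma_v$. For singletons these are the variables $x_{v,y}$, and for $U=\emptyset$ there is one variable. Put $\mu_U:=\sum_\alpha x_{U,\alpha}$, and consider the inequalities
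\begin{equation}\label{eq:marginal}
\sum_{\alpha':\ \alpha'|_U=\alpha}x_{U',\alpha'}\le x_{U,\alpha}
\qquad\text{for all }U\subsetneq U'\text{ in }\mathcal U_r\text{ and all }\alpha .
\end{equation}
On any polytope in the unit cube that satisfies \eqref{eq:marginal}, the forms $\mu_U$ are a mass function. We define two instances, both with the objective $\Phi$ of \Cref{lem:amplification}.

\emph{The $1$-slack instance $I_1$.} Its rows are \eqref{eq:one} and \eqref{eq:link}, together with the row $2\sum_j x_j-y\le1$ for each inequality $\sum_j x_j\le y$ of \eqref{eq:marginal}.

\emph{The two-variable instance $I_2$.} Each inequality in \eqref{eq:one}--\eqref{eq:marginal} has the form $x_1+\dots+x_s\le y$, where $y$ is a variable or the constant $1$. As in the sequential encoding of~\cite{Sinz05}, we replace it by new variables $z_1,\dots,z_s$ and the rows
\begin{equation}\label{eq:chain}
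x_j\le z_j\ \ (j\ge1),\qquad z_{j-1}\le z_j\ \ (j\ge2),\qquad z_{j-1}+x_j\le1\ \ (j\ge2),\qquad z_s\le y .
\end{equation}
The last row is omitted when $y=1$.

\begin{proposition}[Completeness and Soundness]\label{prop:encoding}
The instances $I_1$ and $I_2$ have the following properties.
\begin{enumerate}
\item Consistent answers to a set $S\subseteq V$ give a feasible $0/1$ solution in which $\mu_U=1$ exactly when $U\subseteq S$. Each variable of this solution depends only on the answers, or their absence, within one set of $\mathcal U_r$ or within one pair of queries.
\item If the tests have congestion at most $q$, then $\OPT^{(2)}(I_1)$ and $\OPT^{(3)}(I_2)$ are at most $(q/L)^r$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first item, set $x_{U,\alpha}=1$ exactly when $U\subseteq S$ and $\alpha$ lists the given answers on $U$. This satisfies \eqref{eq:one}--\eqref{eq:marginal}, and hence the rows of $I_1$. For $I_2$, also set $z_j:=x_1+\dots+x_j$.

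For the second item, we first observe the following. If a rational polytope $K$ in the unit cube satisfies \eqref{eq:one} and \eqref{eq:link}, then every test $T$ is an obstruction for $K^{(1)}$. Indeed, let $F$ be the face of $K$ on which $\mu_{\{v\}}=1$ for all $v\in T$. It projects into $\Pi_T$, so $-1<g<0$ on $F$. The CG cut $g\le-1$ then removes all of $F$, and $K^{(1)}\cap F=F^{(1)}=\emptyset$.

In $I_1$, adding $-y\le0$ to $2\sum_jx_j-y\le1$, halving and rounding gives $\sum_jx_j\le y$. Thus $P(I_1)^{(1)}$ satisfies \eqref{eq:marginal}. By the observation, all tests are obstructions for $P(I_1)^{(1)}$. Now apply \Cref{lem:amplification} to this polytope.

In $I_2$, for $j\ge2$ the first three rows of \eqref{eq:chain} add up to $2(z_{j-1}+x_j-z_j)\le1$. Hence $z_{j-1}+x_j\le z_j$ is a CG cut. Summing these cuts with $x_1\le z_1$ gives $x_1+\dots+x_s\le z_s\le y$. So $P(I_2)^{(1)}$ satisfies \eqref{eq:one}--\eqref{eq:marginal}, and all tests are obstructions for $P(I_2)^{(2)}$. Apply \Cref{lem:amplification} to $P(I_2)^{(2)}$.
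\end{proof}

\subsection{From Ring-LWE to Queries}\label{sec:rlwe}

Fix an input $(\mathbf a_i,\mathbf b_i)_{i\le m}$. Let $\mathbf A\in\Z_Q^{mN\times N}$ be the matrix of the map $\mathbf s\mapsto(\mathbf a_i\mathbf s)_{i\le m}$, and let $\mathbf b\in\Z_Q^{mN}$ stack the $\mathbf b_i$.

As in Regev's cryptosystem~\cite{Reg09}, a short vector $\lambda$ with $\lambda^\top\mathbf A=0$ can certify that $\mathbf b$ is far from the image of $\mathbf A$. We cut this certificate into pieces, each of which reads one inner product with a short block, in the style of Freivalds' check~\cite{Fre77}. Vardi~\cite{Var26} used tables of such blockwise inner products to express LWE decryption as a junta. Here the pieces must also interact only in pairs, and the ring structure keeps their number small.

Let $\ell\le N$ be a power of two. A \emph{word} is a vector in $\Z_Q^\ell$.

\begin{lemma}[A Sparse System on Words]\label{lem:fft}
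In polynomial time, one can construct a linear system
\begin{equation}\label{eq:words}
\sum_{j\in E}M_{Ej}\,w_j=d_E\qquad(E\in\mathcal E)
\end{equation}
in unknown words $w_j$, $j\in\mathcal J$, where $M_{Ej}\in\Z_Q^{\ell\times\ell}$ and $j\in E$ means that word $j$ occurs in equation $E$. The system has the following properties.
\begin{enumerate}
\item $J:=|\mathcal J|+|\mathcal E|=O\bigl(m(N/\ell)\log N\bigr)$. Each equation involves at most three words, and each word occurs in $O(m)$ equations.
\item There is a set $\mathcal J_0$ of $mN/\ell$ \emph{error words} such that, up to a fixed order of coordinates, the solutions project on $\mathcal J_0$ onto exactly $\{\mathbf b-\mathbf A\mathbf s:\mathbf s\in R_Q\}$.
\end{enumerate}
\end{lemma}

The system records the steps of a fast Fourier transform; see \Cref{app:fft}. We split each vector $\xi$ of length $mN$ into blocks $\xi_j$, $j\in\mathcal J_0$, accordingly, and we put $\xi_j:=0$ for $j\notin\mathcal J_0$.

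We call the equations and the words \emph{nodes}. Each node has its own queries.
\begin{itemize}
\item An \emph{equation query} is a pair $(E,h_E)$ with $h_E\in\Z_Q^\ell$. Its answers are the tuples $(y_j)_{j\in E}$ over $\Z_Q$ with $\sum_j y_j=h_E^\top d_E$.
\item A \emph{word query} is a triple $(j,(h_E)_{E\ni j},\xi_j)$ with all $h_E\in\Z_Q^\ell$. Here $\xi_j\in\{0,1\}^\ell$ if $j\in\mathcal J_0$, and $\xi_j=0$ otherwise. An answer consists of a tuple $(y_E)_{E\ni j}$ over $\Z_Q$ and an integer $z$ with $|z|\le\beta\|\xi_j\|_1$. The \emph{signature} of the query is $\sum_{E\ni j}M_{Ej}^\top h_E-\xi_j\in\Z_Q^\ell$.
\end{itemize}
There are two kinds of links.
\begin{itemize}
\item If $j\in E$, an equation query at $E$ and a word query at $j$ with the same $h_E$ must satisfy $y_j=y_E$.
\item Two distinct word queries at $j$ with the same signature must agree on $\sum_{E\ni j}y_E-z \bmod Q$.
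\end{itemize}

\begin{lemma}[Ring-LWE Samples]\label{lem:yes}
If $\mathbf b=\mathbf A\mathbf s+\mathbf e$ with $\|\mathbf e\|_\infty\le\beta$, then all queries can be answered consistently.
\end{lemma}

\begin{proof}
Take a solution $w$ of \eqref{eq:words} whose error words are the blocks $\mathbf e_j$ of $\mathbf e$, reduced modulo $Q$. Use $h_E^\top M_{Ej}w_j$ both for $y_j$ in an equation query at $E$ and for $y_E$ in a word query at $j$. Let $z$ be the integer $\xi_j^\top\mathbf e_j$. These are valid answers, and they satisfy the links of the first kind. Modulo $Q$, the quantity $\sum_Ey_E-z$ is the inner product of the signature with $w_j$. So the links of the second kind hold too.
\end{proof}

Call a pair $\xi,\xi'\in\{0,1\}^{mN}$ \emph{good} if $\lambda:=\xi'-\xi$ satisfies $\lambda^\top\mathbf A=0$, and the representative $\theta\in[0,Q)$ of $\lambda^\top\mathbf b$ satisfies
\[
2mN\beta<\theta<Q-2mN\beta .
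\]
For a good pair, the equation $\sum_j\lambda_j^\top w_j=\theta$ holds on every solution of \eqref{eq:words}. That system is solvable and $\Z_Q$ is a field, so this equation is a linear combination of its rows. That is, there are $h^*_E\in\Z_Q^\ell$ with
\begin{equation}\label{eq:dual}
\sum_{E\ni j}M_{Ej}^\top h^*_E=\lambda_j\ \text{ for all }j\in\mathcal J,
\qquad
\sum_{E}(h^*_E)^\top d_E=\theta .
\end{equation}
Fix such an $h^*$ for each good pair. Any tuple $h=(h_E)_{E\in\mathcal E}$, together with $\xi$, selects one query at every node. Let $T(h,\xi,\xi')$ consist of the queries selected by $(h,\xi)$ and those selected by $(h+h^*,\xi')$.

\begin{lemma}[Good Pairs Give Tests]\label{lem:good}
For every good pair and every $h$, the set $T(h,\xi,\xi')$ is a test.
\end{lemma}

\begin{proof}
Let $v_E,v_j$ be the queries selected by $(h,\xi)$, and let $v'_E,v'_j$ be those selected by $(h+h^*,\xi')$. Put $\theta_0:=\sum_Eh_E^\top d_E$. By \Cref{lem:tests} and the links of the first kind,
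\[
\sum_j\sum_{E\ni j}\langle y_E\rangle_{v_j}\equiv\sum_E\sum_{j\in E}\langle y_j\rangle_{v_E}\equiv\theta_0 .
\]
By \eqref{eq:dual}, the same sum for the primed queries is congruent to $\theta_0+\theta$.

Again by \eqref{eq:dual}, the queries $v_j$ and $v'_j$ have the same signature. They are therefore equal or linked, and in both cases
\[
\sum_{E\ni j}\langle y_E\rangle_{v_j}-\langle z\rangle_{v_j}\equiv\sum_{E\ni j}\langle y_E\rangle_{v'_j}-\langle z\rangle_{v'_j}.
\]
Summing over $j$ shows that $G:=\sum_j\bigl(\langle z\rangle_{v'_j}-\langle z\rangle_{v_j}\bigr)$ satisfies $G\equiv\theta$. On $\Pi$ we have $|G|\le\beta(\|\xi\|_1+\|\xi'\|_1)\le2mN\beta$. Hence $\theta-Q<G<\theta$, and \Cref{lem:tests} applies.
\end{proof}

The free tuple $h$ will act as a random shift, as in the self-correction of linear functions~\cite{BLR93}. Let $H_v$ be the number of queries at the node of $v$.

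\begin{lemma}[Uniform Samples]\label{lem:no}
Let $N\ge8$. For every $\mathbf A$, and for at least a $4/5$ fraction of the vectors $\mathbf b$, there is a random test $T$ with $\Pr[v\in T]\le4/H_v$ for all queries $v$.
\end{lemma}

\begin{proof}
Draw $\xi\in\{0,1\}^{mN}$ uniformly. Then draw $\xi'$ uniformly among the $0/1$ vectors with $\xi'^\top\mathbf A=\xi^\top\mathbf A$. The vector $\xi'$ is also uniformly distributed. The map $\xi\mapsto\xi^\top\mathbf A$ has at most $Q^N$ nonempty fibres, so
\[
\Pr[\xi=\xi']\le Q^N2^{-mN}\le2^{-N}.
\]
If $\xi\ne\xi'$ and $\mathbf b$ is uniform, then $\theta$ is uniform. The pair then fails to be good with probability at most $(4mN\beta+1)/Q\le1/20$. The total failure probability is thus at most $1/10$. By Markov's inequality, for at least a $4/5$ fraction of the vectors $\mathbf b$, the pair is good with probability at least $1/2$.

Fix such a $\mathbf b$. Condition on the pair being good, draw $h$ uniformly and independently, and let $T:=T(h,\xi,\xi')$. The conditioning at most doubles the probability of any event. Given the pair, each of $h$ and $h+h^*$ is uniform. So each of the two selections contains $v$ with probability at most $2/H_v$.
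\end{proof}

\subsection{Choice of Parameters}\label{sec:parameters}

\begin{proof}[Proof of \Cref{thm:hard}]
Let $\ell$ be the power of two in $[N^{1/3},2N^{1/3})$. Since $m=O(\log N)$, we have $J\le N^{2/3+o(1)}$. Every query has at most $Q^{O(m)}$ answers, and $H_v\le Q^{O(m\ell)}$. Put
\[
\nu:=\bigl\lceil\log\bigl(J\max_vH_v\bigr)\bigr\rceil\le N^{1/3+o(1)} .
\]
The numbers $2^\nu/(JH_v)$ are at least $1$ and sum to $2^\nu$. So we can choose $\psi:\{0,1\}^\nu\to V$ with
\[
|\psi^{-1}(v)|\ge\Bigl\lfloor\frac{2^\nu}{JH_v}\Bigr\rfloor\ge\frac{2^{\nu-1}}{JH_v}\qquad\text{for all }v.
\]
Set $q:=8J$, and use the design of \Cref{rem:lines} with all $\psi_i=\psi$. Then $2q\le L\le N^{2/3+o(1)}$ and $\nu p\le N^{2/3+o(1)}$. Whenever the conclusion of \Cref{lem:no} holds, the tests have congestion at most $q$.

By the hypothesis on $\delta$, we can choose $\tau$ with $\frac{2}{3(1-\delta)}<\tau<\gamma$. Put $r:=\lceil N^{\tau-2/3}\rceil$, and let $I$ be $I_1$ or $I_2$, with $t=2$ or $t=3$ respectively.

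There are at most $2L2^{\nu p}$ basic sets, and the sets in $\mathcal U_r$ have at most $2rL$ elements. The query system has size $2^{O(\nu)}$. Hence $I$ has size, and can be written down in time,
\[
2^{O(r(\nu p+Lm\log Q))}\le2^{N^{\tau+o(1)}} .
\]
Since $\tau\delta<\tau-2/3$, we have $(\log n)^\delta<r$ for large $N$.

For Ring-LWE samples, \Cref{lem:yes} and \Cref{prop:encoding} give $\OPT(I)\ge1$. For uniform samples, \Cref{lem:no} and \Cref{prop:encoding} give $\OPT^{(t)}(I)\le2^{-r}$ with probability at least $4/5$. A $2^{(\log n)^\delta}$-approximation outputs at least $1$ in the former situation and less than $1$ in the latter. If it is randomized, a constant number of repetitions reduces the error of this decision to $1/100$. A polynomial-time approximation would therefore give a distinguisher with advantage more than $1/2$ and running time $2^{N^{\tau+o(1)}}$. This contradicts \Cref{ass:rlwe}.
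\end{proof}

\begin{remark}[Running Time]
With $r$ constant, the same proof shows that, under \Cref{ass:rlwe}, no constant factor is achievable in time $2^{(\log|I|)^{s}}$ for any $s<3\gamma/2$. Here $|I|$ is the encoding length of the instance.
\end{remark}

\section{Proof of \texorpdfstring{\Cref{thm:dichotomy}}{the Dichotomy}}\label{sec:dichotomy}

\subsection{The Tractable Cases}

We use the following result. For fixed $t$ and $\varepsilon$, and for a packing polytope $P=\{x\in[0,1]^n:Ax\le\mathbf 1\}$ with $A\ge0$, there is an explicit linear program of polynomial size whose projection contains the integer hull of $P$ and is contained in $(1+\varepsilon)P^{(t)}$~\cite[Theorem~1 and Lemma~6]{EFRW26}. Note also that it is easy to decide whether a single row has a Boolean solution with some coordinates prescribed.

\begin{proof}[Proof of \Cref{thm:dichotomy}(1)]
Fixings are both max-closed and essentially packing, so we treat them as rows.

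\emph{Max-closed rows.} Start with $u=\mathbf 1$. As long as some row has no Boolean solution $x\le u$ with $x_i=1$, for an index $i$ with $u_i=1$, set $u_i:=0$. Every feasible solution remains below $u$. If some row has no Boolean solution below $u$, the instance is infeasible. Otherwise, when the process stops, $u$ is for each row a maximum of solutions of that row. So $u$ is feasible, and we output $c^\top u=\OPT(I)$.

\emph{Essentially packing rows.} Fix every variable that is constant on the solutions of some row, and substitute these values. Report infeasibility if two fixings conflict or if some row has no solution left.

Each row $a^\top x\le b$ now has a nonempty down-closed solution set, so $b\ge0$. Replace $a$ by its positive part. This keeps the Boolean solutions, because a solution remains one when its coordinates with $a_i<0$ are set to zero. It also strengthens the row on the unit cube. Finally, fix to zero the variables that occur in rows with $b=0$.

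We obtain a packing polytope which, with the fixed coordinates restored, lies in $P(I)$ and has the same integer points. Its $t$-th closure lies in $P(I)^{(t)}$. The fixed coordinates add a nonnegative constant to the objective. The result quoted above therefore gives the PTAS.
\end{proof}

\subsection{The Hard Case}

A \emph{restriction} of a row is obtained by substituting Boolean constants for some of its variables.

\begin{lemma}[Two-Variable Restrictions]\label{lem:restrictions}
A row that is not max-closed has a restriction with the same Boolean solutions as $x+y\le1$. A row that is not essentially packing has a restriction with the same Boolean solutions as $x\le y$ or as $x+y\ge1$.
\end{lemma}

The proof of \Cref{lem:restrictions} is in \Cref{app:restrictions}.

\begin{lemma}[Simulation]\label{lem:simulation}
Suppose that $\mathcal L$ has a row that is not max-closed and a row that is not essentially packing. Then every instance $I$ made of conflicts and implications can be turned, in polynomial time, into an $\mathcal L$-instance $I'$ with the same objective and with $\OPT^{(t+1)}(I')\le\OPT^{(t)}(I)$ for all $t$. Every feasible solution of $I$ extends to one of $I'$ by constants and complements of its variables. Each row of $I'$ has at most two variables that are not fixed.
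\end{lemma}

\begin{proof}
We realize the restrictions of \Cref{lem:restrictions} by using fresh variables and fixings for the constants. Each such restriction excludes exactly one vertex of the unit square, and the first closure then satisfies the corresponding clause inequality. For instance, if $(1,1)$ is excluded, then the maximum of $x+y$ is less than $2$, so $x+y\le1$ is a CG cut. The other cases follow by complementing variables.

Replace each conflict of $I$ by the first restriction. If the second restriction is an implication, use it for each implication of $I$. Otherwise, replace $x\le y$ by a fresh variable $z$ and the restrictions for $x+z\le1$ and $z+y\ge1$. These two inequalities imply $x\le y$, and $z:=1-x$ extends every Boolean solution.

In all cases $P(I')^{(1)}$ projects into $P(I)$. Hence $P(I')^{(t+1)}$ projects into $P(I)^{(t)}$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:dichotomy}(2)]
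Apply \Cref{lem:simulation} to the instance $I_2$ of \Cref{sec:parameters}. The resulting instance $I'$ still has size at most $2^{N^{\tau+o(1)}}$. For Ring-LWE samples, $\OPT(I')\ge1$. For uniform samples, with probability at least $4/5$,
\[
\OPT^{(t)}(I')\le\OPT^{(4)}(I')\le\OPT^{(3)}(I_2)\le2^{-r}.
\]
The rest of the argument is unchanged.
\end{proof}

\section{Proof of \texorpdfstring{\Cref{thm:sos}}{the SoS Lower Bounds}}\label{sec:sos}

\subsection{The First Closure}

It is known that $\sos$ has difficulty rounding a covering constraint with a tiny right-hand side~\cite{KLM17,Mas20}. We use the following form of this phenomenon, proved by the symmetrization argument of~\cite{NS94}.

\begin{lemma}[Extrapolation to Zero]\label{lem:markov}
Let $p$ be a polynomial of degree at most $\sqrt M/4$ on $\{0,1\}^M$. Let $f(w)$ be the average of $p^2$ over the vectors of Hamming weight $w$. Then $f(0)\le2\sum_{w=1}^Mf(w)$.
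\end{lemma}

\begin{proof}
The function $f$ extends to a univariate polynomial of degree at most $\sqrt M/2$. Let $\Lambda$ be the maximum of $|f|$ on $[0,M]$. The Markov brothers' inequality gives $|f'|\le\frac2M(\deg f)^2\Lambda\le\Lambda/2$ on $[0,M]$. Every point of this interval is within distance $1$ of some $w\in\{1,\dots,M\}$, and $f(w)\ge0$ for these $w$. Hence $\Lambda\le\max_{w\ge1}f(w)+\Lambda/2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of \Cref{thm:sos}(1)]
\emph{The instance.} Let $\nu\ge8$ be a multiple of $4$, and put
\[
M:=2^\nu,\qquad \kappa:=\nu/4,\qquad C:=2^{12},\qquad L:=M^2,\qquad B:=4LM+1 .
\]
A string in $[C]^\nu$ agrees in at least $\kappa$ positions with at most $2^\nu C^{\nu-\kappa}$ strings. A greedy choice therefore finds $C^\kappa2^{-\nu}=L$ strings with pairwise agreement at most $\kappa$. Let $V:=[L]\times\{0,1\}^\nu$ and $\psi_i(u):=(i,u)$, and let $V_i$ be the image of $\psi_i$.

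The variables are $x_U$ for $U\in\mathcal U_1$, and $z_{v,j}$ for $v\in V$ and $j\in[B]$. The rows are
\[
x_{U'}\le x_U\ \ (U\subsetneq U'),\qquad
x_{\{v\}}\le z_{v,j},\qquad
\sum_{v\in V_i}\sum_{j\in[B]}z_{v,j}\le BM-1\ \ (i\in[L]).
\]
The objective is the form $\Phi$ of \Cref{lem:amplification}, with $r=1$ and $\mu_U:=x_U$. There are $n=M^{O(1)}$ variables.

\emph{The closure.} Each set $V_i$ is an obstruction for $P(I)$ itself, so the obstructions have congestion at most $M$. By \Cref{lem:amplification}, $\OPT^{(1)}(I)\le M/L=1/M$. The value is positive, because $Z_1(\sigma)=\emptyset$ and $x_\emptyset$ alone can be set to $1$.

\emph{The relaxation.} Independently for each $i$, draw $e^{(i)}\in\{0,1\}^{V_i}$ as follows. With probability $1-\frac1{2L}$ it is zero. Otherwise it is a uniform vector of Hamming weight $w$, where $w$ is uniform in $[M]$. Put
\[
x_U:=\prod_{v\in U}(1-e_v),\qquad z_{v,j}:=1-e_v,
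\]
and let $\tilde\Ex$ be the expectation under this distribution. It is nonnegative on squares, and the implications hold at every point of its support. With probability at least $1/2$ all variables equal $1$, so $\tilde\Ex[\Phi]\ge1/2$.

It remains to check the negative clauses at level $D:=M^{1/4}/4$. The slack of the $i$-th clause is $B\|e^{(i)}\|_1-1$. Let $p$ have degree at most $D$ in the variables of the instance, and condition on all $e^{(i')}$ with $i'\ne i$. Each set of $\mathcal U_1$ meets $V_i$ in at most $2^\kappa$ queries. So $p$ has degree at most $2^\kappa D=\sqrt M/4$ in $e^{(i)}$. With $f$ as in \Cref{lem:markov}, the conditional expectation of the slack times $p^2$ is at least
\[
-f(0)+\frac{B-1}{2LM}\sum_{w=1}^Mf(w)=-f(0)+2\sum_{w=1}^Mf(w)\ge0 .
\]
Thus $\OPT_D(I)\ge\frac12\ge\frac M2\,\OPT^{(1)}(I)$. Both $D$ and $M/2$ are $n^{\Omega(1)}$.
\end{proof}

\subsection{The Hard Classes}

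Take a $3$-regular expander with $M=2^\nu$ vertices and a bit on each edge. Prescribe the parity of the three bits at each vertex, so that the prescribed parities have an odd sum. Let $\chi_v$ be the indicator that the parity at $v$ is correct. By Grigoriev's theorem~\cite{Gri01}, for some $d=\Omega(M)$ there is a linear functional $\tilde\Ex_0$ on the functions of degree at most $2d$ in the edge bits such that
\[
\tilde\Ex_0[1]=1,\qquad \tilde\Ex_0[p^2]\ge0\ \ (\deg p\le d),\qquad \tilde\Ex_0[\chi_vp]=\tilde\Ex_0[p]\ \ (\deg p\le2d-3).
\]

\begin{proof}[Proof of \Cref{thm:sos}(2)]
Fix $r$ with $2^r>\alpha$. Take the strings of \Cref{rem:lines} for $q=M$, so that $2M\le L=O(M)$. The queries are the vertices of $L$ disjoint copies of the expander, and $\psi_i$ is a bijection onto the $i$-th copy. An answer to $v$ assigns bits $y_e$ with the correct parity to its three edges. With $Q=2$, each edge links its two ends through the bit $y_e$.

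Every copy is a test. Indeed, by \Cref{lem:tests}, the sum $\sum_v\sum_{e\ni v}\langle y_e\rangle_v$ over the copy is congruent to $1$ when grouped by vertices, and to $0$ when grouped by edges. So \Cref{lem:tests} applies with $G=0$ and $\theta=1$, and the tests have congestion at most $M$.

Let $I$ be $I_1$, $I_2$, or the instance obtained from $I_2$ by \Cref{lem:simulation}, according to the class. Then $\OPT^{(t)}(I)\le2^{-r}$ and $\log n=O(rM)$.

Any assignment of bits to all edges gives consistent answers to the queries $v$ with $\chi_v=1$. By \Cref{prop:encoding} and \Cref{lem:simulation}, it gives a feasible solution of $I$ with $\mu_U=\prod_{v\in U}\chi_v$. Each variable of this solution depends on at most $2r$ queries, and hence on at most $6r$ bits, of each copy. The slack $g$ of any row is a nonnegative function of at most $12r$ bits of each copy.

Substitute these functions for the variables, and apply $\tilde\Ex:=\tilde\Ex_0^{\otimes L}$. A Kronecker product of positive semidefinite matrices is positive semidefinite. So $\tilde\Ex$ is nonnegative on the squares of functions that have degree at most $d$ in each copy. Let $D:=\lfloor d/(6r)\rfloor-2$. If $p$ has degree at most $D$ in the variables of $I$, then both $p$ and $p\sqrt g$ are such functions. Hence $\tilde\Ex$ is feasible at level $D$.

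Finally, $\tilde\Ex[\mu_U]=1$ for all $U\in\mathcal U_r$. Therefore $\OPT_D(I)\ge1>\alpha\,\OPT^{(t)}(I)$, and $D=\Omega(\log n)$ because $r$ is a constant.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

Under \Cref{ass:rlwe}, and for classes that allow variables to be fixed, the PTAS for packing has no mixed-sign extension to all fixed ranks other than the trivial ones in \Cref{thm:dichotomy}(1). Implications are the cause: they let cuts with right-hand side zero be chained, and scaling a point towards the origin does not help it satisfy such cuts.

Our results have limits. The computational lower bounds begin at rank two, and for the first closure we only exclude the standard $\sos$ hierarchy. The dichotomy does not cover minimization, or classes in which fixings are forbidden. For systems of conflicts and implications, exactly one rank is left undecided by \Cref{thm:hard} and~\cite{GS86}.

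\begin{question}[The Remaining Rank]
Is there a PTAS for the second closure of systems of conflicts and implications?
\end{question}

The ring structure enters only through \Cref{lem:fft}. The obvious system for an unstructured matrix has about $(N/\ell)^2$ equations, which is just too many for the design of \Cref{rem:lines}. It would be interesting to base the dichotomy on plain LWE, and to determine how far the factor $2^{(\log n)^\delta}$ can be increased.

\begin{thebibliography}{99}

\bibitem{BZ06} D. Bienstock and M. Zuckerberg. Approximate fixed-rank closures of covering problems. \emph{Math. Program.}, 105:9--27, 2006.

\bibitem{BLR93} M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. Syst. Sci.}, 47(3):549--595, 1993.

\bibitem{BP09} S. Boyd and W. R. Pulleyblank. Facet generating techniques. In \emph{Research Trends in Combinatorial Optimization}. Springer, 2009.

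\bibitem{CCZ14} M. Conforti, G. Cornu\'ejols, and G. Zambelli. \emph{Integer Programming}. Springer, 2014.

\bibitem{DP26} A. Del Pia. 0/1 integer programming over polytopes of Chv\'atal rank one is as hard as lattice problems. arXiv:2610.10911, 2026.

\bibitem{Eis99} F. Eisenbrand. On the membership problem for the elementary closure of a polyhedron. \emph{Combinatorica}, 19(2):297--300, 1999.

\bibitem{EFRW26} F. Eisenbrand, S. Fiorini, L. Rohwedder, and J. Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.

\bibitem{FHW21} S. Fiorini, T. Huynh, and S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. \emph{Math. Program.}, 190:467--482, 2021.

\bibitem{Fre77} R. Freivalds. Probabilistic machines can use less running time. In \emph{IFIP Congress}, 1977.

\bibitem{GS86} A. M. H. Gerards and A. Schrijver. Matrices with the Edmonds--Johnson property. \emph{Combinatorica}, 6(4):365--379, 1986.

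\bibitem{Gri01} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 259:613--622, 2001.

\bibitem{HM26} S. Huber and M. Mastrolilli. Approximating the Chv\'atal--Gomory closure of capacity-bounded min-closed systems. arXiv preprint, September 2026. Short version in \emph{ISAAC 2026}.

\bibitem{IW97} R. Impagliazzo and A. Wigderson. P $=$ BPP if E requires exponential circuits: derandomizing the XOR lemma. In \emph{STOC}, 1997.

\bibitem{KLM17} A. Kurpisz, S. Lepp\"anen, and M. Mastrolilli. On the hardest problem formulations for the 0/1 Lasserre hierarchy. \emph{Math. Oper. Res.}, 42(1):135--143, 2017.

\bibitem{LPR13} V. Lyubashevsky, C. Peikert, and O. Regev. On ideal lattices and learning with errors over rings. \emph{J. ACM}, 60(6), 2013.

\bibitem{Mas20} M. Mastrolilli. High degree sum of squares proofs, Bienstock--Zuckerberg hierarchy, and Chv\'atal--Gomory cuts. \emph{SIAM J. Optim.}, 30(1):798--822, 2020.

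\bibitem{NS94} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4:301--313, 1994.

\bibitem{NW94} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.}, 49(2):149--167, 1994.

\bibitem{Reg09} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56(6), 2009.

\bibitem{Sch86} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Sinz05} C. Sinz. Towards an optimal CNF encoding of Boolean cardinality constraints. In \emph{CP}, 2005.

\bibitem{Var26} G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

\end{thebibliography}

\appendix

\section{Background: The Sum-of-Squares Relaxation}\label{app:sos}

We index the hierarchy as in~\cite{HM26,Mas20}. Products are reduced modulo the identities $x_i^2=x_i$.

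\begin{definition}[Level-$D$ Relaxation]
A linear functional $\tilde\Ex$ on the multilinear polynomials of degree at most $2D+1$ is \emph{feasible at level $D$} for an instance $I$ if
\[
\tilde\Ex[1]=1,\qquad \tilde\Ex[p^2]\ge0,\qquad \tilde\Ex\bigl[p^2\,(b_j-A_jx)\bigr]\ge0
\]
for every polynomial $p$ of degree at most $D$ and every row $A_jx\le b_j$ of $I$. The value $\OPT_D(I)$ is the supremum of $\tilde\Ex[c^\top x]$ over these functionals.
\end{definition}

\section{Proof of \texorpdfstring{\Cref{lem:fft}}{the Sparse System Lemma}}\label{app:fft}

\begin{proof}[Proof of \Cref{lem:fft}]
Put $B:=N/\ell$ and $Y:=X^B$. Let $S:=\Z_Q[Y]/(Y^\ell+1)$, which is a subring of $R_Q$. Every element of $R_Q$ can be written uniquely as $\sum_{j<B}s_jX^j$ with $s_j\in S$. Identify $S$ with $\Z_Q^\ell$. Then the words $s_j$ partition the coefficient vector of the element, and multiplication by a fixed element of $S$ is an $\ell\times\ell$ matrix.

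View $\mathbf a_i$ and $\mathbf s$ as polynomials of degree less than $B$ over $S$. Let $g_{i,0},\dots,g_{i,2B-1}$ be the coefficients of their product as polynomials. The $j$-th word of $\mathbf a_i\mathbf s\in R_Q$ is then $g_{i,j}+Yg_{i,j+B}$.

Since $2B$ divides $Q-1$, the field $\Z_Q$ contains a primitive $2B$-th root of unity. So the $g_{i,j}$ can be computed in three stages: one radix-$2$ Fourier transform of $\mathbf s$ of length $2B$; a pointwise multiplication by the known transform of $\mathbf a_i$; and an inverse transform for each $i$. This takes $O(mB\log N)$ steps of the form $w:=\alpha w'+\alpha'w''$, with known $\alpha,\alpha'\in S$. Every value is used in $O(m)$ steps.

Introduce an unknown word for each $s_j$. Introduce an unknown word and an equation for each step. Finally, for $i\le m$ and $j<B$, introduce an error word $w_{i,j}$ and the equation
\[
w_{i,j}+g_{i,j}+Yg_{i,j+B}=\mathbf b_{i,j},
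\]
where $\mathbf b_{i,j}$ is the $j$-th word of $\mathbf b_i$. The words $s_j$ are unconstrained and determine all the others. The error words then form $\mathbf b-\mathbf A\mathbf s$.
\end{proof}

\section{Proof of \texorpdfstring{\Cref{lem:restrictions}}{the Restriction Lemma}}\label{app:restrictions}

\begin{proof}[Proof of \Cref{lem:restrictions}]
Let $R$ be the set of Boolean solutions of the row $a^\top x\le b$.

Suppose first that $u,u'\in R$ and $u\vee u'\notin R$. On the coordinates with $a_i\le0$, raise both $u$ and $u'$ to $u\vee u'$. This keeps them in $R$ and does not change their maximum. Fix the coordinates on which they now agree. The remaining coordinates have positive coefficients, and they split into two feasible sets whose union is infeasible.

A minimal infeasible subset of this union meets both sets, so it has at least two elements. Leave two of its elements free, fix its other elements to $1$, and fix all the remaining coordinates to $0$. By minimality, this restriction excludes only $(1,1)$.

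Suppose next that the row is not essentially packing. Then there are a coordinate $j$ that is not constant on $R$ and a solution that leaves $R$ when $x_j$ is lowered from $1$ to $0$. In particular, $a_j<0$. For an assignment $u$ to the other coordinates, put $f(u):=\sum_{i\ne j}a_iu_i$. Some $u$ satisfies $b<f(u)\le b+|a_j|$. Since $x_j$ is not constant on $R$, the minimum of $f$ is at most $b$.

Move from $u$ to a minimizer of $f$ by flipping one coordinate at a time, never increasing $f$. Some flip, say of coordinate $i$, takes $f$ from the interval $(b,b+|a_j|]$ to a value at most $b$. Leave $x_i$ and $x_j$ free, and fix the other coordinates at their values during this flip. The restriction excludes exactly one point, and this point has $x_j=0$. Its Boolean solutions are therefore those of $x_i\le x_j$ or those of $x_i+x_j\ge1$.
\end{proof}

\end{document}
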